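# The Computational Cost of Localized Boosting with Gaussian Gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LocBoost model stacks $T$ logistic experts under isotropic Gaussian gates with arbitrary centers and widths. We study the cost of predicting almost as well as the best such model. Suppose that the slope of each expert, in units of the width of its gate, is $O(\sqrt{\log T})$. Then a gradient boosting algorithm comes within $1/T$ of the best expected log-loss, for every distribution on $\mathbb{R}^d\times\{\pm1\}$, in time $\mathrm{poly}(d)\exp((\log T)^{2+o(1)})$. Its output is a Gaussian network rather than a LocBoost model. The exponent 2 cannot be lowered, even when the model is correctly specified. This holds unconditionally for statistical query algorithms, and for all algorithms unless noisy parities on $n$ bits can be learned in time $\exp(n^{1-\Omega(1)})$. The same algorithm competes with softmax mixtures of arbitrarily many logistic experts, for inputs in the unit ball and weights of norm at most $B$, in time $\mathrm{poly}(d)\exp(O((B^2+B\log(1/\epsilon))\log^2B))$.

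## 1 INTRODUCTION

Boosting with constant weights can be viewed as greedy minimization of a convex cost [22], and so it comes with guarantees of global optimality. Meir, El-Yaniv and Ben-David [23] proposed letting the weights depend on the input, as in mixtures of experts [18]. Their algorithm, LocBoost, repeatedly replaces the current predictor $f$ by $(1-g)f+gh$. In their implementation $g$ is an unnormalized isotropic Gaussian and $h$ is a logistic expert.

By analogy with density estimation [20], they state that under regularity conditions $T$ stages come within $O(1/T)$ of the best likelihood of a $T$-stage model. They also point out that this presupposes a global maximum at every stage, although fitting a gate is not a concave problem. Among their open questions is which gates and experts combine expressive power with effective optimization.

In this work we ask how much computation a guarantee of this kind requires, measured in expected log-loss and allowing any algorithm and any form of output. Let $b$ bound the slope of each expert in units of the width of its gate, and put $L=b^2+\log(T/\epsilon)$. We obtain three results.

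* A boosting algorithm comes within $\epsilon$ of the best $T$-stage model in time $\mathrm{poly}(d)\exp(O(L^2\log^2L))$. Nothing is assumed about the data, the centers or the widths (Theorem 2).
* For $\epsilon=1/T$ and $b=0$, statistical query algorithms have complexity $\exp(\Omega(\log^2T))$, even if the labels are generated by the model. Any algorithm with an exponent smaller than 2 would learn noisy parities in time $\exp(n^{1-\Omega(1)})$ (Theorem 3).
* For softmax mixtures on the unit ball with weights of norm at most $B$, the same algorithm takes time $\mathrm{poly}(d)\exp(O((B^2+B\log(1/\epsilon))\log^2B))$, whatever the number of experts (Theorem 2). No kernel approximates these mixtures uniformly with norm $\exp(B^{2-\delta})$ for a fixed $\delta>0$ (Theorem 4).

The closest earlier result known to us is that of Shalev-Shwartz, Shamir and Sridharan [24]. They compete with a *single* logistic unit, under any distribution on the unit ball, in time $\exp(O(B\log(B/\epsilon)))$. Their method is to approximate the unit in a kernel space; see also [14]. We follow this plan, but the usual approximations are too expensive for mixtures. Multiplying out a LocBoost model gives about $2^T$ terms. Approximating the reciprocal of a softmax denominator by a polynomial in that denominator takes degree exponential in $B$. A direct use of random projection [4] or Gaussian smoothing [9] puts a power of $1/\epsilon$ in the exponent. Our main technical contribution is a dimension-free approximation theorem which avoids all three losses.

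Section 2 proves the approximation theorem, and Section 3 turns it into an algorithm. The lower bounds appear in Section 4, and Section 5 lists what remains open.

## 2 APPROXIMATION BOUNDS FOR MIXTURES OF EXPERTS

A function $f$ with values in $[-1,1]$ stands for the model $P(y|x)=(1+yf(x))/2$. We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a tensor. The letter $C$ and the $O(\cdot)$ notation denote absolute constants.

**Definition 1** *A* cascade *with $T$ stages and slope $b$ is a function on $\mathbb{R}^d$ of the form*

$$f=\sum_{t=1}^Th_t\,g_t\prod_{1\le s<t}(1-g_s),\qquad g_t(x)=\lambda_te^{-\beta_t|x-\mu_t|^2},\tag{1}$$

*where $0<\lambda_t\le1$ and $\beta_t>0$. Each expert $h_t$ is either a constant in $[-1,1]$ or equals $\tanh(\langle\theta_t,x\rangle+c_t)$ with $|\theta_t|\le b\sqrt{\beta_t}$.*

For $\lambda_t=1$ this is the LocBoost model, with the stages numbered from the last one added to the first.

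**Definition 2** *A* softmax mixture *of depth 0 is a constant in $[-1,1]$. One of depth $H$ and weight $B$ is a finite ratio*

$$f(x)=\sum_tc_te^{\langle w_t,x\rangle}f_t(x)\Big/\sum_tc_te^{\langle w_t,x\rangle},$$

*where $c_t>0$, $|w_t|\le B$, and the $f_t$ have depth $H-1$ and weight $B$. We always take $B\ge2$.*

A logistic expert has depth 1, and an ordinary mixture of logistic experts has depth 2. Larger depths give hierarchical mixtures [18]. The number of terms is unrestricted.

**Definition 3** *For $\beta\ge0$ let $\mathcal H_\beta$ be the reproducing kernel Hilbert space of $K_\beta(x,x')=e^{-\beta|x-x'|^2}$. Let $\|f\|_G$ be the infimum of $\sum_i\|\varphi_i\|_{\mathcal H_{\beta_i}}$ over finite decompositions $f=\sum_i\varphi_i$. For a power series $F(x)=\sum_j\langle A_j,x^{\otimes j}\rangle$ with symmetric tensors $A_j$, let $\|F\|_P=\sum_j2^j|A_j|$.*

Both norms are submultiplicative. For $\|\cdot\|_G$ this follows from $K_\beta K_{\beta'}=K_{\beta+\beta'}$ and the product theorem for kernels [3]. For $\|\cdot\|_P$ it follows from $|A\otimes A'|=|A||A'|$. The norm $\|\cdot\|_G$ dominates the supremum norm, is invariant under translations and dilations, and is at most 1 on every gate. Also $\|e^{\langle w,x\rangle}\|_P\le e^{2|w|}$.

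The plan is as follows. If the gates are known to within a small constant factor, a polynomial of degree $k$ in the gates recovers the mixture with error $e^{-\Omega(k)}$. Such rough values can be read from a noisy copy of $x$, and averaging over Gaussian noise produces a power series of moderate norm. The difficulty is that rough values must fail with exponentially small probability, and simply reducing the noise would cost a further factor $k$ in the exponent. Instead we reweight the noise by a polynomial which suppresses its tails.

Estimating first and correcting by a polynomial is in the spirit of [2], and Gaussian smoothing is used to obtain polynomials in [9]. The reweighting rests on the wave equation method of [10].

Let $\gamma$ be the standard Gaussian measure on $\mathbb{R}^n$. Let $\mathcal L=-\nabla^2+\xi\cdot\nabla$ be the Ornstein–Uhlenbeck operator on $L^2(\gamma)$, which multiplies Hermite polynomials of degree $j$ by $j$. We recall that its waves travel at unit speed. This follows from the Davies–Gaffney estimate for weighted manifolds [15] and its equivalence with finite propagation speed [27].

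**Lemma 1 ([15, 27])** *If $\varphi\in L^2(\gamma)$ vanishes outside a closed set $K$, then for every real $\zeta$ the function $\cos(\zeta\sqrt{\mathcal L})\varphi$ vanishes almost everywhere on $\{\xi:\mathrm{dist}(\xi,K)>|\zeta|\}$.*

**Lemma 2** *Let $K\subseteq\mathbb{R}^n$ be closed with $\gamma(K)\ge1/2$. Let $\rho>0$, and let $N,I\ge2$ be integers. There is a polynomial $p$ of degree at most $(8N(1+\log_2I)/\rho)^2$ such that $\int p\,d\gamma=1$, $\int p^2d\gamma\le2$, and*

$$\int_{\mathrm{dist}(\xi,K)>i\rho}|p|\,d\gamma\le\sqrt2\,e^{-Ni/2},\qquad i=1,\dots,I.$$

**Proof** With $\mathrm{sinc}\,y=(\sin y)/y$, consider the following product of Ingham's type [16]:

$$\psi(\zeta)=\prod_{0\le j\le\log_2I}\mathrm{sinc}\Big(\frac{4\zeta}{2^j\rho}\Big)^{2N2^j}.$$

It is even, nonnegative and integrable. Its Fourier transform vanishes outside $[-\Omega,\Omega]$, where $\Omega=8N(1+\log_2I)/\rho$. From $\mathrm{sinc}\,y\ge1-y^2/6$ we get $\psi\ge1/2$ for $|\zeta|\le\rho/(5\sqrt N)$, and so $\int\psi\ge\rho/(5\sqrt N)$.

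Let $\zeta$ be random with density proportional to $\psi$. Keeping only the $j$th factor and writing $M=N2^j\ge2$, we find

$$\mathbf P(|\zeta|\ge2^j\rho)\le\frac{5\sqrt N}{\rho}\,2^{j+1}\rho\,16^{-M}\le10M\,16^{-M}\le e^{-M}.$$

Thus $\mathbf P(|\zeta|\ge i\rho)\le e^{-Ni/2}$ for $1\le i\le I$. Now set

$$p=\mathbb E\big[\cos(\zeta\sqrt{\mathcal L})\mathbf 1_K\big]/\gamma(K).$$

The Hermite component of degree $j$ is multiplied by $\mathbb E\cos(\zeta\sqrt j)$, which is 1 for $j=0$ and 0 for $j>\Omega^2$. This gives the degree and the mean. Each function $\cos(\zeta\sqrt{\mathcal L})\mathbf 1_K/\gamma(K)$ has $L^2$ norm at most $\sqrt2$, and hence so does $p$. By Lemma 1, only values $|\zeta|>i\rho$ contribute at distance more than $i\rho$ from $K$. This gives the last bound. ■

For the next lemmas we fix $B\ge2$, an integer $k\ge B$, and functions on the unit ball of $\mathbb{R}^n$ satisfying

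$$g_t(x)=c_te^{\langle w_t,x\rangle},\qquad c_t>0,\qquad|w_t|\le B,\qquad\sum_{t=1}^Tc_t\le e^B.\tag{2}$$

We add the dummy gate $g_0=1$, with $c_0=1$ and $w_0=0$. A point $z\in\mathbb{R}^n$ provides estimates $\hat g_t(z)=c_t\exp([\langle w_t,z\rangle])$, where $[\cdot]$ clips to $[-B,B]$. For $|x|\le1$ their logarithmic errors obey

$$\ell_t:=|\log\hat g_t(z)-\log g_t(x)|\le\min\{2B,\ |\langle w_t,z-x\rangle|\}.$$

We measure the quality of $z$ by

$$\mathcal E(z,x)=\max_{0\le t\le T}\ \log\frac{\sum_{s=0}^tg_s(x)e^{\ell_s}}{\sum_{s=0}^tg_s(x)}\in[0,2B],\qquad\Delta(z,x)=e^{\mathcal E}(e^{\mathcal E}-1).$$

If positive numbers $a_s$ satisfy $|\log a_s-\log g_s(x)|\le\ell_s$, then for every $t$

$$\sum_{s=1}^t|a_s-g_s(x)|\le\Delta(z,x)\Big(1+\sum_{s=1}^ta_s\Big).\tag{3}$$

Indeed, the left side is at most $(e^{\mathcal E}-1)\sum_{s=0}^tg_s$, while Jensen's inequality gives $1+\sum_{s=1}^ta_s\ge e^{-\mathcal E}\sum_{s=0}^tg_s$.

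Asking all $T$ estimates to be accurate would cost a factor $\log T$. We avoid this by using one estimate to decide which gates matter for the next, much as in iterative row sampling [11]. Put

$$\kappa=10^{-3},\qquad q=\frac{\log(12B)}{\kappa},\qquad\sigma^2=\frac{\kappa B}{2qk},\qquad\tau=\frac{\sigma}{B}.$$

**Lemma 3** *For each $z$ there is a closed set $K(z)$, not depending on $x$, with $\gamma(K(z))\ge1/2$, such that for all $|x|\le1$ and all $\xi$,*

$$\mathcal E(x+\tau\xi,x)\le\mathcal E(z,x)/q+\kappa+\sigma\,\mathrm{dist}(\xi,K(z)).$$

**Proof** Let $\hat G_t=\sum_{s=0}^t\hat g_s(z)$ and $v_s=\hat g_s(z)/\hat G_s$. Since $v_s\le\log(\hat G_s/\hat G_{s-1})$ for $s\ge1$, we have $\sum_sv_s\le1+\log(1+e^{2B})\le3B$. Define

$$K(z)=\Big\{\xi:\ \sum_{s=0}^Tv_s\,e^{2q\tau|\langle w_s,\xi\rangle|}\le12B\,e^{2q^2\sigma^2}\Big\}.$$

Each exponential in the sum has Gaussian mean at most $2e^{2q^2\sigma^2}$. Markov's inequality gives $\gamma(K(z))\ge1/2$.

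Let $\xi^*$ be a point of $K(z)$ nearest to $\xi$, and let $u_s=\tau|\langle w_s,\xi^*\rangle|$. Fix $t$. Let $\pi$ and $\hat\pi$ be the probability vectors on $\{0,\dots,t\}$ proportional to $g_s(x)$ and $\hat g_s(z)$. Then $\hat\pi_s\le v_s$, and

$$\sum_s\frac{\pi_s^2}{\hat\pi_s}=\Big(\sum_s\pi_s\frac{\hat g_s}{g_s}\Big)\Big(\sum_s\pi_s\frac{g_s}{\hat g_s}\Big)\le e^{2\mathcal E(z,x)}.$$

By Cauchy–Schwarz, $\sum_s\pi_se^{qu_s}\le e^{\mathcal E(z,x)}\sqrt{12B}\,e^{q^2\sigma^2}$. Jensen's inequality then yields

$$\log\sum_s\pi_se^{u_s}\le\frac{\mathcal E(z,x)}q+\frac{\log(12B)}{2q}+q\sigma^2\le\frac{\mathcal E(z,x)}q+\kappa.$$

Finally, the logarithmic error of $\hat g_s(x+\tau\xi)$ is at most $u_s+\sigma|\xi-\xi^*|$. ■

Since $K(z)$ does not depend on $x$, neither does the polynomial that Lemma 2 attaches to it. This is what keeps the norm small in the next lemma.

**Lemma 4** *There are finite signed measures $Q_x$ on $\mathbb{R}^n$, for $|x|\le1$, with $Q_x(\mathbb{R}^n)=1$ and the following properties.*

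*(i) $\int\Delta(z,x)^k\,d|Q_x|(z)\le10^{-k}$.*

*(ii) For every measurable $W$ with $|W|\le1$, the function $x\mapsto\int W\,dQ_x$ is a power series with $\|\cdot\|_P\le\exp(CBk\log^2B)$.*

**Proof** Let $p_z$ be the polynomial of Lemma 2 for $K(z)$, with $\rho=\kappa/\sigma$, $N=12k$ and $I=\lceil4B\rceil$. Its explicit formula is measurable in $z$. Its degree is at most some $D=O(k^2\sigma^2\log^2B)=O(Bk\log B)$.

Let $J=\lceil\log B\rceil+1\le k$. Put $z_0=0$ and $z_j=x+\tau\xi_j$, and consider the signed measure

$$\prod_{j=1}^Jp_{z_{j-1}}(\xi_j)\,d\gamma(\xi_j).\tag{4}$$

Let $Q_x$ be its image under $z_J$. Integrating from $j=J$ down to $j=1$ shows that (4) has mass 1 and total variation at most $2^{J/2}$.

(i) Let $r=\max_j\sigma\,\mathrm{dist}(\xi_j,K(z_{j-1}))$. For $1\le i\le I$, the set $\{r>i\kappa\}$ has variation at most $J2^{J/2}e^{-6ki}$ under (4). Iterating Lemma 3 gives

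$$\mathcal E(z_J,x)\le2Bq^{-J}+2(\kappa+r)\le3\kappa+2r.$$

Hence $\Delta\le1/100$ if $r\le\kappa$, and $\Delta\le e^i$ if $i\kappa<r\le(i+1)\kappa$ with $i\ge1$. In all cases $\Delta\le e^{4B}\le e^I$. The integral in (i) is therefore at most

$$2^{J/2}\Big(100^{-k}+J\sum_{i=1}^Ie^{-5ki}\Big)\le2^{k/2}\big(100^{-k}+2ke^{-5k}\big)\le10^{-k}.$$

(ii) Expand $p=p_z=\sum_\alpha\hat p_\alpha\mathrm{He}_\alpha$ in orthonormal Hermite polynomials, and define

$$p^\sharp(v)=\sum_\alpha2^{\deg(\alpha)/2}\,\hat p_\alpha\,\mathrm{He}_\alpha(v/\sqrt2).$$

For independent $\xi,\xi'\sim\gamma$, Mehler's formula and orthonormality give

$$\mathbb E_{\xi'}\,p^\sharp(\xi-\xi')=p(\xi),\qquad\mathbb E\,p^\sharp(\xi-\xi')^2\le2^{D+1}.$$

It follows that $\int W\,dQ_x$ is the mean of

$$\Gamma=W(z_J)\prod_{j=1}^Jp^\sharp_{z_{j-1}}\Big(\frac{z_j-z_j'}\tau\Big)$$

when $z_1,z_1',\dots,z_J,z_J'$ are independent with law $N(x,\tau^2\mathrm{Id})$. As a function of these $2J$ points, $\Gamma$ does not involve $x$. At $x=0$, integrating from the last pair to the first gives $\|\Gamma\|_2^2\le2^{J(D+1)}$.

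The generating function of the Hermite polynomials shows that the mean of $\Gamma$ equals $\sum_j\langle\hat\Gamma_j,y^{\otimes j}\rangle/\sqrt{j!}$. Here $y=(x,\dots,x)/\tau$, and the Hermite coefficient tensors satisfy $\sum_j|\hat\Gamma_j|^2=\|\Gamma\|_2^2$. The map $x\mapsto y$ has operator norm $\sqrt{2J}/\tau$. By Cauchy–Schwarz, the norm in (ii) is at most

$$\sum_j\frac{(2\sqrt{2J}/\tau)^j}{\sqrt{j!}}\,|\hat\Gamma_j|\le2^{J(D+1)/2}\,e^{4J/\tau^2}.$$

Both $D$ and $1/\tau^2$ are $O(Bk\log B)$, which proves (ii). ■

We now apply these measures to the two architectures.

**Lemma 5** *Let $f$ be a softmax mixture of depth $H$ and weight $B$, and let $k\ge\max\{B,\log_2H\}$ be an integer. There is a power series $F$ with $\|F\|_P\le\exp(CHBk\log^2B)$ and $|F-f|\le2H2^{-k}$ on the unit ball.*

**Proof** Scale the top-level gates so that $\sum_tc_t=e^B$. Then $Z=\sum_{t\ge1}g_t$ has $\|Z\|_P\le e^{3B}$, and $\hat Z=\sum_{t\ge1}\hat g_t\ge1$. Define

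$$Y(x)=\int\frac1{\hat Z(z)}\sum_{i=0}^{k-1}\Big(1-\frac{Z(x)}{\hat Z(z)}\Big)^i\,dQ_x(z).$$

By (3), $|1-Z/\hat Z|\le2\Delta$. Hence Lemma 4(i) gives

$$|1-ZY|=\Big|\int(1-Z/\hat Z)^k\,dQ_x\Big|\le2^{-k}.$$

Expanding in powers of $Z(x)$ and applying Lemma 4(ii) to the powers of $1/\hat Z$, we get $\|Y\|_P\le k(1+e^{3B})^k\exp(CBk\log^2B)$.

Given approximations $F_t$ of the $f_t$, take $F=Y\sum_tg_tF_t$. This multiplies the bound on the norm by $e^{3B}\|Y\|_P$. It also multiplies one plus the error by at most $1+2^{-k}$. The claim follows by induction on $H$. ■

**Lemma 6** *Let the gates satisfy (2), and let $h_t$ be power series with $\|h_t\|_P\le M$ and $|h_t|\le2$ on the unit ball. Let $f$ be the sum in (1). For every integer $k\ge B$ there is a power series $F$ with $\|F\|_P\le M\exp(CBk\log^2B)$ such that $|F-f|\le30\cdot2^{-k}$ at every point of the unit ball where all $g_t\le1$.*

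**Proof** All indices here are at least 1. Put $a_s=\min\{\hat g_s(z),1\}$ and write $1-g_s=(1-a_s)+(a_s-g_s)$. Expand (1) and keep the terms with fewer than $k$ corrections:

$$f_z=\sum_th_tg_t\sum_{\substack{S\subseteq\{1,\dots,t-1\}\\|S|<k}}\ \prod_{s\in S}(a_s-g_s)\prod_{s<t,\ s\notin S}(1-a_s).$$

Let $F(x)=\int f_z(x)\,dQ_x(z)$.

For $|U|<k$, consider the coefficient of $h_tg_t\prod_{s\in U}g_s$ in $f_z$. Up to sign, it is the probability of an event for independent coins of biases $a_s$, so it lies in $[-1,1]$. Since $\sum_t\|g_t\|_P\le e^{3B}$, Lemma 4(ii) gives $\|F\|_P\le Mke^{3Bk}\exp(CBk\log^2B)$.

Now fix $x$ with all $g_t(x)\le1$. Then (3) applies to the $a_s$. Group the omitted terms by the set $S$ of their first $k$ corrections. The factors after $\max S$ sum to a tail of the cascade, which has absolute value at most 2. Thus

$$|f-f_z|\le2\sum_{|S|=k}\ \prod_{s\in S}|a_s-g_s|\prod_{s\le\max S,\ s\notin S}(1-a_s).$$

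Let $A_t=a_1+\dots+a_t$, and consider the sets $S$ with $i\le A_{\max S}<i+1$. For each of them the last product is at most $e^{k-i}$. All of them lie in the longest prefix with $A_t<i+1$, on which $\sum_s|a_s-g_s|\le(i+2)\Delta$. Therefore

$$|f-f_z|\le2\sum_{i\ge0}e^{k-i}\,\frac{((i+2)\Delta)^k}{k!}\le4e^2(e\Delta)^k.$$

We used $\sum_le^{-l}l^k/k!\le2$, which holds because the sum of a unimodal function is at most its integral plus its maximum. Lemma 4(i) completes the proof. ■

Gaussian gates take the form (2) once $|x|^2$ is treated as an extra coordinate. The following lemma converts a power series in these coordinates back into Gaussians.

**Lemma 7** *Let $F$ be a power series on $\mathbb{R}^{d+1}$ with $\|F\|_P\le e^D$, where $D\ge1$. Suppose $|F(x,|x|^2)|\le2$ for $|x|\le1/2$. Then there is a function $\varphi$ on $\mathbb{R}^d$ such that $\|\varphi\|_G\le e^{CD}$, $|\varphi|\le3$ everywhere, and $|\varphi(x)-F(x,|x|^2)|\le e^{-D}$ for $|x|\le1/10$.*

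**Proof** Write $r=|x|^2$ and $y=e^{-20r}$, so that $\|y\|_G\le1$. Let $M=\lceil C'D\rceil$ for a large constant $C'$. Truncating $F$ at degree $M$ changes it by at most $e^D2^{-M}$ when $r\le1/4$. The result is

$$\sum_{i+j\le M}r^i\langle A_{ij},x^{\otimes j}\rangle,\qquad\text{with }\sum_{i,j}|A_{ij}|\le e^D.$$

In the variable $w=1-y$, the function $r^i=(-\log(1-w)/20)^i$ is a power series with nonnegative coefficients. It equals 1 at $w_1=1-e^{-20}$. Let $R_i$ be its truncation at degree $M$. Then $0\le R_i\le r^i$ and $\|R_i\|_G\le(2/w_1)^M\le3^M$. Moreover $r^i-R_i\le((1-e^{-5})/w_1)^M$ for $r\le1/4$.

It follows that $\Phi=\sum_{i,j}R_i\langle A_{ij},x^{\otimes j}\rangle$ is within $e^{-D}/2$ of $F(x,r)$ for $r\le1/4$. It also satisfies $|\Phi|\le e^{D+Mr}$ everywhere.

Let $V=\sum_{l=M}^{2M}\binom{2M}{l}y^l(1-y)^{2M-l}\in[0,1]$, and put $\varphi=V\Phi$. For $r\le1/100$ we have $y>0.8$, and Hoeffding's inequality gives $1-V\le e^{-M/3}$. For $r\ge1/4$ we have $V\le(4y)^M\le e^{-14Mr}$. The two pointwise claims follow.

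For the norm, note that $V/y^M$ is a polynomial in $y$ with $\|V/y^M\|_G\le9^M$. With $\beta=20M$, the expansion

$$K_\beta(x,x')=e^{-\beta|x|^2}e^{-\beta|x'|^2}\sum_j\frac{(2\beta)^j}{j!}\langle x,x'\rangle^j$$

shows that $y^M\langle A,x^{\otimes j}\rangle$ has $\mathcal H_\beta$ norm at most $|A|\sqrt{j!/(2\beta)^j}$. This is at most $|A|$ for $j\le M$. Hence $\|\varphi\|_G\le27^Me^D$. ■

**Theorem 1** *Let $0<\epsilon\le1/8$. In every dimension $d$:*

*(a) Every cascade $f$ with at most $T$ stages and slope $b$ is within $\epsilon$, uniformly on $\mathbb{R}^d$, of a function $\tilde f$ with*

$$\log\|\tilde f\|_G\le CL^2\log^2L,\qquad L=b^2+\log(T/\epsilon).$$

*(b) Every softmax mixture of depth $H\ge1$ and weight $B$ is within $\epsilon$, uniformly on the unit ball, of a function $\tilde f$ with*

$$\log\|\tilde f\|_G\le CH\big(B^2+B\log(H/\epsilon)\big)\log^2B.$$

**Proof** For (b), rescale the unit ball to radius $1/10$, which turns the weight into $10B$. Apply Lemma 5 with $k=\lceil10B+\log_2(4H/\epsilon)\rceil$, and then Lemma 7.

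For (a) we must deal with gates of unrelated widths. Start from the empty cascade and insert the stages one at a time in order of increasing $\beta_t$, each in its original position. A cascade is an affine function of each gate. Inserting stage $t$ therefore adds $g_t(f_t^1-f_t^0)$, where $f_t^1$ and $f_t^0$ are the current cascade with $g_t$ replaced by the constants 1 and 0. Thus

$$f=\sum_tg_t\,(f_t^1-f_t^0).\tag{5}$$

All gates in $f_t^0$ and $f_t^1$ are at least as wide as $g_t$. A constant gate counts as having $\beta=0$.

Let $\eta=\epsilon/(10T)$ and $L_0=\log(1/\eta)$. Fix $t$, and let $f'$ be $f_t^0$ or $f_t^1$. Translate and dilate so that $\mu_t=0$ and $\beta_t=100L_0$. Then $g_t\le\eta$ outside the ball of radius $1/10$.

Delete from $f'$ every gate that is at most $\eta/T$ throughout the ball of radius $1/2$. This changes $f'$ by at most $2\eta$ on that ball. Each remaining gate has $\beta_j\le100L_0$ and

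$$\beta_j|\mu_j|\le\beta_j/2+\sqrt{2L_0\beta_j}\le65L_0.$$

Its logarithm is thus an affine function of $(x,|x|^2)$ with gradient of norm at most $230L_0$. The values of these gates at the origin sum to at most $T\le e^{L_0}$. The experts have $|\theta_j|\le10b\sqrt{L_0}$.

Take $B=230L_0+10b\sqrt{L_0}=O(L)$ and $k=\lceil B\rceil$. Replace each expert by its approximation from Lemma 5, apply Lemma 6 in $\mathbb{R}^{d+1}$, and then apply Lemma 7. Each of the three steps adds an error of at most $\eta$. We obtain a function $\varphi$ with $\log\|\varphi\|_G\le CL^2\log^2L$, with $|\varphi|\le3$ everywhere, and with $|\varphi-f'|\le5\eta$ on the ball of radius $1/10$.

Consequently $|g_t\varphi-g_tf'|\le5\eta$ on all of $\mathbb{R}^d$. Summing over the at most $2T$ terms of (5) proves (a). ■

**Remark 1** Some restriction on the slope is to be expected. One very wide gate of height $\lambda<1$, with a very steep expert, approximates $\lambda$ times the sign of an affine function. Competing with these is a form of agnostic learning of halfspaces, which is believed to be hard [12].

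## 3 THE WIDTHBOOST ALGORITHM

Theorem 1 places both architectures near a ball of the norm $\|\cdot\|_G$. Over this convex set the weak learning problem reduces to a search over one parameter, the width. No centers need to be optimized.

For $f$ with values in $[-1,1]$ let $\mathcal R(f)=\mathbb E[-\log((1+Yf(X))/2)]$. Given $0<\epsilon\le1/8$, define a surrogate loss on $\mathbb{R}$ by $\phi(1)=0$ and

$$\phi'(p)=-\frac1{\max\{p,\epsilon\}}\quad(p\le1),\qquad\phi'(p)=-\max\Big\{0,\ 1-\frac{p-1}\epsilon\Big\}\quad(p\ge1).$$

This loss is convex and $\epsilon^{-1}$-Lipschitz, and its derivative is $\epsilon^{-2}$-Lipschitz. Writing $\bar p$ for $p$ clipped to $[\epsilon,1-\epsilon]$, we have

$$\phi(p)\le-\log p\quad(0\le p\le1),\qquad-\log\bar p\le\phi(p)+3\epsilon\quad(p\in\mathbb{R}).\tag{6}$$

The algorithm in Figure 1 is functional gradient descent [22] in its Frank–Wolfe form [17].

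> **The WidthBoost Algorithm**
>
> 1. Given: $(x_1,y_1),\dots,(x_m,y_m)$, a radius $\Lambda\ge1$, and $\epsilon$. Set $F_0=0$.
> 2. Let $\mathcal B$ consist of 0 and all $\beta$ such that $K_\beta(x_j,x_l)\in\{1/m,\dots,(m-1)/m\}$ for some $j,l$.
> 3. For $i=0,\dots,m-1$:
>    * (a) Set $r_j=-y_j\,\phi'\big((1+y_jF_i(x_j))/2\big)/(2m)$.
>    * (b) Choose $\beta\in\mathcal B$ maximizing $V_\beta=\sum_{j,l}r_jr_lK_\beta(x_j,x_l)$.
>    * (c) Set $\varphi=V_\beta^{-1/2}\sum_jr_jK_\beta(x_j,\cdot)$, or $\varphi=0$ if $V_\beta=0$.
>    * (d) Set $F_{i+1}=(1-\eta_i)F_i+\eta_i\Lambda\varphi$, where $\eta_i=2/(i+2)$.
> 4. Output $\hat f$, the function $F_m$ clipped to $[-1+2\epsilon,\,1-2\epsilon]$.

Figure 1: The WidthBoost algorithm

**Lemma 8** *Let $m\ge2$ examples be drawn independently from any distribution. With probability at least $1-\delta$,*

$$\mathcal R(\hat f)\le\mathcal R(f)+4\epsilon+\frac{2\Lambda^2}{\epsilon^2m}+\frac{C\Lambda}\epsilon\sqrt{\frac{\log(m/\delta)}m}$$

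*for every $f$ with values in $[-1,1]$ that is within $\epsilon^2$, on the support of $X$, of some $\tilde f$ with $\|\tilde f\|_G\le\Lambda$.*

**Proof** We have $|\mathcal B|\le m^3$. Rounding any $\beta$ down to $\mathcal B$ changes each kernel entry by at most $1/m$. Since $\sum_j|r_j|\le1/\epsilon$, the function chosen in step 3(c) satisfies

$$\Lambda\sum_jr_j\varphi(x_j)\ge\Lambda\sup_{\beta\ge0}\sqrt{V_\beta}-\frac\Lambda{\epsilon\sqrt m}\ge\sum_jr_j\tilde f(x_j)-\frac\Lambda{\epsilon\sqrt m}.$$

Let $E_i$ be the empirical surrogate loss of $F_i$ minus that of $\tilde f$. Convexity and smoothness give

$$E_{i+1}\le(1-\eta_i)E_i+\frac{\eta_i\Lambda}{\epsilon\sqrt m}+\frac{\eta_i^2\Lambda^2}{2\epsilon^2}.$$

By induction, $E_i\le\Lambda/(\epsilon\sqrt m)+2\Lambda^2/(\epsilon^2(i+2))$ for $i\ge1$.

We next bound the Rademacher complexity of the ball $\{\|F\|_G\le\Lambda\}$, which contains $F_m$ and $\tilde f$; compare [29]. Let $s_j$ be independent random signs. For fixed $\beta$, the $\mathcal H_\beta$ norm of $\sum_js_jK_\beta(x_j,\cdot)$ has mean at most $\sqrt m$, and it changes by at most 2 when one sign is flipped. Its expected maximum over $\mathcal B$ is therefore $O(\sqrt{m\log m})$. Passing to all $\beta\ge0$ adds at most $\sqrt m$. The ball thus has Rademacher complexity $O(\Lambda\sqrt{(\log m)/m})$.

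By the standard bound for Lipschitz losses [5], with probability $1-\delta$ the empirical and expected surrogate losses differ by $O((\Lambda/\epsilon)\sqrt{\log(m/\delta)/m})$ uniformly on the ball. The surrogate losses of $f$ and $\tilde f$ differ by at most $\epsilon/2$. Now apply (6). ■

**Theorem 2** *Let $0<\epsilon\le1/8$, and let the examples be drawn independently from any distribution on $\mathbb{R}^d\times\{\pm1\}$. With suitable parameters, WidthBoost outputs, with probability at least $1-\delta$, a predictor with $\mathcal R(\hat f)\le\inf_f\mathcal R(f)+\epsilon$ in each of the following cases.*

*(a) The infimum is over cascades with at most $T$ stages and slope $b$. Here put $D=L^2\log^2L$, with $L=b^2+\log(T/\epsilon)$.*

*(b) The inputs lie in the unit ball, and the infimum is over softmax mixtures of depth $H$ and weight $B$. Here put $D=H(B^2+B\log(H/\epsilon))\log^2B$.*

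*The sample size is $m=e^{O(D)}\log(2/\delta)$, and the algorithm uses $d\cdot\mathrm{poly}(m)$ arithmetic operations and evaluations of elementary functions.*

**Proof** Take $\Lambda$ from Theorem 1 at accuracy $(\epsilon/5)^2$, and apply Lemma 8 with $\epsilon/5$ in place of $\epsilon$. ■

We comment on other guarantees for mixtures of experts. The risk bounds of [1] and the oracle inequalities of [13] concern estimation error rather than running time. Algorithmic work such as [21] recovers the parameters of a correctly specified model under assumptions such as Gaussian inputs; see [8] for recent work on linear experts. Theorem 2 does not recover parameters. In exchange it allows arbitrary misspecification, and it needs no initialization or separation condition.

## 4 LOWER BOUNDS AND HARD EXAMPLES

Periodic functions of a hidden direction are a familiar source of hardness for neural networks [28]. We show that a cascade produces one by repeating a single gate.

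For $v,\mu\in\{0,1\}^n$, encode $v$ by the point $x$ with $x_j=1/2-v_j$, and let $\chi_\mu(x)=(-1)^{\langle v,\mu\rangle}$.

**Lemma 9** *Let $\omega>0$ and $n\le4\omega\log T/(9\pi)$. For every $\mu\in\{0,1\}^n$ there is a $T$-stage cascade $f_\mu$, with constant experts and gates of height 1, such that $|f_\mu-e^{-\pi\omega/2}\chi_\mu|\le e^{-\sqrt T}$ on $\{\pm1/2\}^n$.*

**Proof** At every stage use the gate $g(x)=\exp(-\pi|x-\mu|^2/(2\omega))$. We have $|x-\mu|^2=n/4+2\langle v,\mu\rangle\le9n/4$. Hence $g\ge T^{-1/2}$, and $g^{\mathrm i\omega}=e^{-\mathrm i\pi n/8}\chi_\mu$. The binomial series gives

$$g^{\mathrm i\omega}=\sum_{t\ge0}c_t\,g(1-g)^t,\qquad c_t=\prod_{j=1}^t\Big(1-\frac{\mathrm i\omega}j\Big).$$

Here $|c_t|^2\le\sinh(\pi\omega)/(\pi\omega)<e^{\pi\omega}$. We may therefore take the experts

$$h_{t+1}=e^{-\pi\omega/2}\,\mathrm{Re}\big(e^{\mathrm i\pi n/8}c_t\big)\in(-1,1).$$

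The terms with $t\ge T$ contribute at most $(1-g)^T\le e^{-\sqrt T}$. ■

Recall that a statistical query algorithm [19] sees the data only through expectations of functions with values in $[-1,1]$, each reported up to a given tolerance. In *learning parity with noise* (LPN), one must find $\mu$ from uniform examples $v$ labeled by $(-1)^{\langle v,\mu\rangle}$, each label being flipped with probability $1/4$. The algorithm of [7] takes time $2^{O(n/\log n)}$.

**Theorem 3** *There are constants $c>0$ and $T_0$ such that the following holds for $T\ge T_0$ and $1/T\le\epsilon\le10^{-4}$. For some $n$ with*

$$c\log T\,\log(1/\epsilon)\le n\le\log^2T,$$

*let $X$ be uniform on $\{\pm1/2\}^n$, and let $Y$ be generated by an unknown $T$-stage cascade $f$ with constant experts. Consider learners which achieve $\mathcal R(\hat f)\le\mathcal R(f)+\epsilon$ with probability at least $1/2$ for every such $f$.*

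*(a) Any such statistical query learner makes more than $2^{n/3}/4$ queries or uses a tolerance below $2^{-n/3}$.*

*(b) Suppose that for $\epsilon=1/T$, all large $T$, and some fixed $0<\delta<1$, such a learner and its hypothesis run in time $\exp(O((\log T)^{2-\delta}))$. Then LPN on $n$ bits can be solved with constant probability in time $\exp(O(n^{1-\delta/2}))$.*

**Proof** Let $\alpha=10\sqrt\epsilon\le1/10$, define $\omega$ by $e^{-\pi\omega/2}=\alpha$, and take the largest $n$ allowed in Lemma 9. If the learner succeeds on $f_\mu$, then Pinsker's inequality gives $\mathbb E(\hat f-f_\mu)^2\le2\epsilon$. For large $T$ this implies

$$\|\hat f-\alpha\chi_\mu\|_{L^2}\le\alpha/6.\tag{7}$$

A given $\hat f$ satisfies (7) for at most one $\mu$.

(a) We use the orthogonality argument of [6, 19]. Consider the run in which every query $\psi$ is answered as if $Y$ were a fair coin independent of $X$. Put $\psi_1(x)=(\psi(x,1)-\psi(x,-1))/2$. For the target $f_\mu$, the answer is wrong by at most $\alpha|\mathbb E\psi_1\chi_\mu|+e^{-\sqrt T}$. By Parseval's identity this exceeds $2^{-n/3}$ for at most $2^{2n/3}$ values of $\mu$.

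With at most $2^{n/3}/4$ queries of tolerance at least $2^{-n/3}$, all answers are thus valid for three quarters of the targets. For a random $\mu$ the success probability is at most $1/4+2^{-n}<1/2$.

(b) Given an LPN instance on $n$ bits, choose $\log T=\Theta(\sqrt n)$ and pad with irrelevant bits if needed. Add independent noise until the labels have mean $\alpha\chi_\mu$. Each example is now within $e^{-\sqrt T}$ in total variation of an example from $f_\mu$. Over the whole run this difference is negligible.

By (7), the sign of $\hat f$ agrees with $\chi_\mu$ outside a fraction $1/36$ of the cube. Evaluate this sign at a random point and at its neighbor in direction $j$. The product equals $(-1)^{\mu_j}$ with probability at least $17/18$, so majority votes recover $\mu$. ■

For $\epsilon=1/T$ and $b=O(\sqrt{\log T})$, Theorem 2 gives time $\mathrm{poly}(d)\,T^{O(\log T\,(\log\log T)^2)}$. Theorem 3(a) gives the statistical query lower bound $T^{\Omega(\log T)}$.

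At fixed accuracy Theorem 3 yields only a polynomial bound. The exponent 2 in Theorem 1 is nevertheless optimal there too, for any choice of kernel. We use a theorem of Sherstov [26]: for every $\delta>0$ there are a constant $w$ and DNF formulas of width $w$ on $n$ variables such that every polynomial approximating them pointwise within $1/3$ has degree $\Omega(n^{1-\delta})$.

**Theorem 4** *Fix $\delta>0$. For all large $T$ and $B$, the following hold in suitable dimensions. Let $\|\cdot\|$ be either $\|\cdot\|_G$ or the norm of any reproducing kernel with $K(x,x)\le1$.*

*(a) There is a cascade with at most $T$ stages and constant experts such that every $\tilde f$ uniformly within $1/10$ of it has $\log\|\tilde f\|\ge(\log T)^{2-\delta}$.*

*(b) There is a softmax mixture of depth 1 and weight $B$ such that every $\tilde f$ within $1/10$ of it on the unit ball has $\log\|\tilde f\|\ge B^{2-\delta}$.*

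**Proof** Constants in this proof may depend on $\delta$. Take a DNF of width $w$ on $\{\pm1\}^N$, where $N=2n$, with $M\le(2N+1)^w$ terms. Represent a term by its sign vector $c\in\{0,\pm1\}^N$. If $x$ violates $j$ of its literals, then $\langle c,x\rangle=|c|^2-2j$.

The gate with center $\sqrt N\,c$ and $\beta=\log(100M)/(4\sqrt N)$ has value $a(100M)^{-j}$ at $x$, where $e^{-\beta N(w+1)}\le a\le1$. For each term, repeat this gate $\lceil3/a\rceil$ times with the expert 1. The resulting cascade is at least $1-e^{-3}$ where the DNF is true and at most $0.04$ where it is false. It has $\exp(O(\sqrt n\log n))$ stages.

For (b), use the inputs $x/\sqrt N$. Give each term the softmax weight $20(1000M)^{-j}$ and the expert 1, and add the expert 0 with weight 1. This mixture is within $1/20$ of the DNF, and it has $B=O(\sqrt n\log n)$.

It remains to bound the norm of functions close to a DNF, for which we use the pattern matrix method [25]. Let $\Phi:\{\pm1\}^n\to\{0,1\}$ be Sherstov's formula, with approximate degree $D=\Omega(n^{1-\delta/4})$. By linear programming duality there is a function $\psi$ with $\sum|\psi|=1$ and $\sum\psi\Phi>1/3$ which is orthogonal to all polynomials of degree below $D$.

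Split the $N$ coordinates into pairs. Let $V$ select one coordinate from each pair, and let $s\in\{\pm1\}^n$. Consider the DNF $\Phi(s\odot x_V)$ and the signed measure $\nu(x)=2^{-n}\psi(s\odot x_V)$, where $\odot$ is the coordinatewise product. Any $\tilde f$ within $1/5$ of this DNF has $\int\tilde f\,d\nu\ge2/15$.

The integral of the monomial $x^U$ against $\nu$ is at most 1 in absolute value, and it vanishes unless $U\subseteq V$ and $|U|\ge D$. For random $V,s$ and any function $\varphi$ on the cube, it follows that

$$\mathbb E_{V,s}\Big(\int\varphi\,d\nu\Big)^2\le\sum_{|U|\ge D}2^{-|U|}\hat\varphi(U)^2\le2^{-D}\,\mathbb E_x\varphi(x)^2.$$

Summing over the coordinates of a feature map for $K$, we find $V$ and $s$ with $\iint K\,d\nu\,d\nu\le2^{-D}$.

For Gaussian kernels this bound holds for all $\beta$ at once. Indeed, on the cube $K_\beta(x,x')=\mathbb E_U[x^Ux'^U]$ for a set $U$ that contains each coordinate independently with a common probability. Such a set has $\mathbf P(U\subseteq V,\ |U|\ge D)\le2^{-D}$.

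In either case $\|\tilde f\|\ge(2/15)2^{D/2}$. Finally, take $n$ of order $(\log T/\log\log T)^2$ in (a), and of order $(B/\log B)^2$ in (b). ■

## 5 DISCUSSION

For experts of slope $O(\sqrt{\log T})$, the accuracy $1/T$ sought in [23] can be reached in expected log-loss, without assumptions on the data, in time $\mathrm{poly}(d)\exp((\log T)^{2+o(1)})$. The exponent 2 is optimal for statistical query algorithms, and it is optimal in general if LPN has no $\exp(n^{1-\Omega(1)})$ algorithm. For softmax gates on the unit ball, the cost depends on the size of the weights and the depth, and not on the number of experts.

Several questions remain. First, our algorithm is improper, and we have not analyzed the LocBoost iteration itself. We do not know whether a cascade of moderate length with the same guarantee can be found in comparable time. Second, a factor $(\log\log T)^2$ separates the exponents in Theorems 2 and 3. Third, at fixed accuracy Theorem 4 rules out only uniform approximation by kernels, so an algorithm that adapts its features to the input distribution might be polynomial in $T$. Finally, the proof of Theorem 1(a) orders the gates by width, and it does not extend to gates with different covariance shapes.
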